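\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{\epsilon}
\newcommand{\Sig}{\Sigma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Nf}{\mathcal{N}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NSPACE}{\mathsf{NSPACE}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\poly}{poly}

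\title{Order-2 bygone-state opacity of labeled finite-state automata:\\ single-exponential verification and the five types of pairs of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
Order-$2$ bygone-state opacity requires that one agent never becomes certain that another agent can identify a current or past state of a nondeterministic automaton. It was known to be verifiable in doubly exponential time. For $n$ states, we verify it in time $2^{n^2}$ up to a polynomial factor and show that it is $\PSPACE$-complete. We then classify all fixed pairs of labeling functions. In the worst case, the shortest observation violating opacity has length $O(n^4)$, $2^{\Theta(\sqrt{n\log n})}$, $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ or $2^{\Theta(n^2)}$, according to an explicit criterion. Verification is in $\NL$ for the first type, $\coNP$-complete for the second, and $\PSPACE$-complete for the other three. For these three, the optimal nondeterministic space is of order $n$, $n\log n$ and $n^2$, except for one subfamily of the third type, where a factor $\log n$ remains open. The lower bounds on length and space are unconditional.

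\tableofcontents

\section{Introduction}

Two \emph{agents} $A_1$ and $A_2$ watch a nondeterministic \emph{finite-state automaton} (FSA) $G$ with $n$ states, each through its own labeling function. At the end of a run, $A_1$ may be able to tell which state $G$ occupied at some earlier instant. Agent $A_2$ knows $G$ and both labeling functions, and tries to establish from its own observation that $A_1$ can do so. We call an observation on which $A_2$ succeeds a \emph{leak}. Zhang \cite{Zhang26} introduced the absence of leaks under the name \emph{order-$2$ bygone-state opacity}. He verified it in doubly exponential time, by composing the order-$2$ observer of \cite{ZHGS} with an inverse counterpart.

When the two labeling functions coincide, the property is infinite-step anonymity, which can be verified in exponential time (see \cite{ZZHL}). For current-state estimates, Cui, Yin, Li and Giua \cite{CYLG} verify a two-agent notion of opacity with an observer on pairs of states, and show that it is $\PSPACE$-complete; see also \cite{CMLY,ZHGS}. Quantitative lower bounds for one-agent opacity were derived in \cite{BMO} from the Exponential Time Hypothesis and its strong form. A refutation of these hypotheses has since been announced (see \cite{ETHdead}), and we do not use them.

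We prove two results. First, for arbitrary labeling functions, opacity can be verified in time $2^{n^2}\poly(|G|)$ and in polynomial space (Theorem~\ref{thm:general}). This short argument combines the state pairs of \cite{CYLG} with the two-phase search used for one agent in \cite{BM,ZZHL}.

The second and main result (Theorem~\ref{thm:main}) sorts all fixed pairs of labeling functions into five types. One type is in $\NL$. For each of the other four we determine the complexity class and, up to a constant factor in the exponent, the worst-case length of a shortest leak. For the three $\PSPACE$-complete types we also determine the nondeterministic space up to a constant factor, apart from one subfamily (Remark~\ref{rem:gap}). In particular, space of order $n^2$ is necessary already with three events. An intermediate order $n\log n$ appears for certain pairs in which $A_1$ can only count events.

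The lower bounds encode computations in the manner of Meyer and Stockmeyer \cite{MS,SM}. The new work is to store $N$ tape cells in $O(N/\log N)$ or $O(\sqrt N)$ states using only the events that the given pair provides, and to prove matching upper bounds.

\section{Preliminaries}

\subsection{Notation}

We write $\N$ for the nonnegative integers, $\llb i,j\rrb$ for $\{i,\dots,j\}$, $\ep$ for the empty word, and $|w|$ for the length of a word $w$. The symbol $\subset$ allows equality. We use the following standard results.

\begin{fact}[\cite{Imm,Sav,Sze}]\label{fact:space}
Nondeterministic space classes at or above logarithmic space are closed under complement. Reachability in a graph with $t$ vertices is decidable in deterministic space $O(\log^2t)$. By the resulting space hierarchy theorem, some language in $\NSPACE(N)$ is such that neither it nor its complement is accepted in nondeterministic space $o(N)$, where $N$ is the input length.
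\end{fact}

\begin{fact}\label{fact:arith}
\begin{enumerate}
\item[(i)] \cite{Landau} The largest least common multiple of positive integers with sum at most $n$ is $2^{\Theta(\sqrt{n\log n})}$.
\item[(ii)] \cite{Brauer} If some positive integers, each at most $t$, have greatest common divisor $d$, then every multiple of $d$ that is at least $t^2$ is a nonnegative integer combination of them.
\item[(iii)] \cite{DSDM} A Boolean $t\times t$ matrix $J$ satisfies $J^{k+P}=J^k$ for all $k\ge t^2$. Here $P$ is the least common multiple of the periods of those strongly connected components of its graph that contain a cycle.
\item[(iv)] \cite{Unary} Inclusion between two nondeterministic finite automata (NFAs) with $n$ states over a one-letter alphabet is decidable in time $2^{O((n\log n)^{1/3})}$.
\end{enumerate}
\end{fact}

\subsection{Labeled finite-state automata}

An FSA is a tuple $G=(Q,E,\delta,Q_0)$ with states $Q$, events $E$, transitions $\delta\subset Q\times E\times Q$ and initial states $Q_0\subset Q$. Put $n=|Q|$, and let $|G|$ be the length of the whole input. A \emph{run} is a sequence of consecutive transitions. It is \emph{closed} if it ends where it starts. The event sequences of runs starting in $Q_0$ are the \emph{traces}, and they form the prefix-closed language $L(G)$. An NFA is an FSA with a set of final states.

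Agent $A_i$ has a labeling function $\ell_i:E\to\Sig_i\cup\{\ep\}$, extended to words letter by letter. Its observable events are $E_i=\{e\mid\ell_i(e)\ne\ep\}$. Unused labels are discarded, so $\Sig_i=\ell_i(E_i)$.

\begin{definition}
A \emph{split run} is a run $q_0\xrightarrow{s_1}q\xrightarrow{s_2}q'$ with $q_0\in Q_0$ and a marked position. Its \emph{split state} is $q$, and its \emph{$i$-view} is $(\ell_i(s_1),\ell_i(s_2))$. The \emph{bygone-state estimate} $\Mt_1(G,\gamma,\gamma\zeta)$ is the set of split states of the split runs with $1$-view $(\gamma,\zeta)$. A split run is \emph{ambiguous} if the estimate for its $1$-view has at least two elements.
\end{definition}

\subsection{The concurrent composition}

Let $V$ be the concurrent composition \cite{ZG} of $G$ with itself under $\ell_1$, relabeled by applying $\ell_2$ to the left component. Its states are $Q\times Q$ and its initial states are $Q_0\times Q_0$. For transitions $p\xrightarrow{e}q$ and $p'\xrightarrow{e'}q'$ of $G$ and any $r\in Q$, it has the transitions
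\begin{align*}
(p,p')&\xrightarrow{\ell_2(e)}(q,q')&&\text{if }\ell_1(e)=\ell_1(e')\neq\ep,\\
(p,r)&\xrightarrow{\ell_2(e)}(q,r)\quad\text{and}\quad(r,p)\xrightarrow{\ep}(r,q)&&\text{if }\ell_1(e)=\ep .
\end{align*}
The runs of $V$ project onto exactly the pairs of runs of $G$ with equal $\ell_1$-images. Writing $\Delta=\{(q,q)\mid q\in Q\}$, we obtain the following.

\begin{fact}\label{fact:V}
A pair $(\alpha,\beta)$ is the $2$-view of an ambiguous split run if and only if $V$ has a run labeled $\alpha$ from an initial state to a state outside $\Delta$, followed by a run labeled $\beta$.
\end{fact}

\subsection{The observer}

For $X\subset Q\times Q$ and $\alpha\in\Sig_2^*$, let $X\cdot\alpha$ be the set of states of $V$ reached from $X$ by runs labeled $\alpha$. Then $X\cdot(\alpha a)=(X\cdot\alpha)\cdot a$. The maps $X\mapsto X\cdot a$ are the transitions of the \emph{observer}, or powerset automaton, of $V$. Each is computed by reachability tests in $V$.

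\section{Order-\texorpdfstring{$2$}{2} bygone-state opacity}

\subsection{Formulation}

An estimate always contains the split state of the run that produced it. The definition in \cite{Zhang26} can therefore be phrased as follows.

\begin{definition}[\cite{Zhang26}]
A \emph{leak} is a pair $(\alpha,\beta)$ that is the $2$-view of some split run but of no ambiguous split run. Its \emph{length} is $|\alpha\beta|$. The FSA $G$ is \emph{order-$2$ bygone-state opaque}, or \emph{opaque} for short, if it has no leak.
\end{definition}

Except in Theorem~\ref{thm:general}, we fix $E,\ell_1,\ell_2$, and the input is an FSA over $E$. Constants may depend on $E,\ell_1,\ell_2$. Let $\Lambda(n)$ be the least number such that every non-opaque FSA with at most $n$ states has a leak of length at most $\Lambda(n)$.

Say that $A_2$ \emph{subsumes} $A_1$ if $\ell_2(e)=\ell_2(e')$ implies $\ell_1(e)=\ell_1(e')$ for all $e,e'\in E\cup\{\ep\}$. Put
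\[
\sigma_1=|\Sig_1|,\qquad\sigma_2=|\Sig_2|,\qquad\kappa=|\ell_2(E_2\setminus E_1)|.
\]
Thus $\kappa$ counts the labels that $A_2$ can receive while $A_1$ sees nothing.

\begin{definition}\label{def:types}
The pair $(\ell_1,\ell_2)$ has
\begin{itemize}
\item \emph{type 1} if $\sigma_2=0$; or $\sigma_2=1$ and $\sigma_1\le1$; or $\sigma_2=1$ and $E_1\cap E_2=\emptyset$; or $A_2$ subsumes $A_1$ and $\sigma_1\le1$;
\item \emph{type 2} if $\sigma_2=1$, $\sigma_1\ge2$ and $E_1\cap E_2\ne\emptyset$;
\item \emph{type 3a} if $A_2$ subsumes $A_1$ and $\sigma_1\ge2$.
\end{itemize}
In all remaining cases $\sigma_2\ge2$, $\sigma_1\ge1$, and $A_2$ does not subsume $A_1$. Such a pair has
\begin{itemize}
\item \emph{type 3b}, \emph{type 3c} or \emph{type 4} if $\sigma_1=1$ and, respectively, $\kappa=0$, $\kappa=1$ or $\kappa\ge2$;
\item \emph{type 5} if $\sigma_1\ge2$.
\end{itemize}
Types 3a, 3b and 3c together form \emph{type 3}.
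\end{definition}

Subsumption implies $\sigma_2\ge\sigma_1$, so every pair has exactly one type.

\subsection{Verification}

\subsubsection{Step 1: arbitrary agents}

\begin{theorem}\label{thm:general}
With $E,\ell_1,\ell_2$ part of the input, opacity is decidable in time $2^{n^2}\poly(|G|)$ and in nondeterministic space $O(n^2+\log|G|)$. A non-opaque FSA has a leak of length less than $(n+1)2^{n^2}$.
\end{theorem}

\begin{proof}
Let $X=(Q_0\times Q_0)\cdot\alpha$. Then $(q,q)\in X$ if and only if a run of $G$ with $\ell_2$-image $\alpha$ leads from $Q_0$ to $q$. By Fact~\ref{fact:V}, $(\alpha,\beta)$ is a leak if and only if a run with $\ell_2$-image $\beta$ starts at some such $q$, and $(X\setminus\Delta)\cdot\beta=\emptyset$.

Consider the graph with vertices $X$ and $(q,Y)$, for $X,Y\subset Q\times Q$ and $q\in Q$, and with edges
\begin{align*}
X&\to X\cdot a&&(a\in\Sig_2),\\
X&\to(q,X\setminus\Delta)&&((q,q)\in X),\\
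(q,Y)&\to(q',Y\cdot\ell_2(e))&&((q,e,q')\in\delta).
\end{align*}
The paths from $(Q_0\times Q_0)\cdot\ep$ to vertices of the form $(q,\emptyset)$ spell exactly the leaks. The graph has $(n+1)2^{n^2}$ vertices. Searching it gives the time and length bounds. Guessing a path gives the space bound, by Fact~\ref{fact:space}.
\end{proof}

\subsubsection{Step 2: the second agent has at most one label}

The next proof adapts the cycle analysis behind Chrobak's normal form \cite{Chrobak}. Although $V$ has $n^2$ states, only the periods of $G$ turn out to matter.

\begin{theorem}\label{thm:unary2}
Let $\sigma_2\le1$. Then opacity is in $\coNP$, it is decidable in time $2^{O((n\log n)^{1/3})}$, and $\Lambda(n)\le2^{O(\sqrt{n\log n})}$. If moreover $\sigma_1\le1$ or $E_1\cap E_2=\emptyset$, then opacity is in $\NL$ and $\Lambda(n)=O(n^3)$.
\end{theorem}

\begin{proof}
If $\sigma_2=0$, the only possible leak is $(\ep,\ep)$, and Fact~\ref{fact:V} gives a reachability test. Let $\sigma_2=1$. The \emph{duration} of a run of $G$ or $V$ is its number of $\Sig_2$-labels, and a $2$-view is a pair $(i,j)$ of durations.

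Let $S_j$ be the set of states of $G$ at which a run of duration $j$ starts. Let $T_j$ be the set of states of $V$ outside $\Delta$ at which a run of duration $j$ starts. Let $P_j$ and $P'_j$ be the sets of durations of the runs from initial states to $S_j$ and to $T_j$, respectively. Then $(i,j)$ is a leak if and only if $i\in P_j\setminus P'_j$. By pumping, $S_j$ and $T_j$ are constant for $j\ge n^2$, so we only consider $j\le n^2$.

Consider the following condition, which can be tested in polynomial time:
\begin{equation}\label{eq:diag}
\text{every reachable closed run of $V$ of positive duration meets $\Delta$.}
\end{equation}
Suppose that it fails. A closed run violating it is reached in fewer than $n^2$ steps. Going around it shows that $i\in P'_j$ for all $i\ge n^2$ and all $j$, so every leak has $i<n^2$.

Suppose that \eqref{eq:diag} holds. Let $K$ range over the reachable strongly connected components of $G$ that contain a closed run of positive duration. Let $d_K$ be the greatest common divisor of the durations of the closed runs in $K$. Then $d_K\le|K|$, so $\sum_Kd_K\le n$.

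Fix $q\in K$. For each simple cycle in $K$ we can walk from $q$ to the cycle and back, with or without traversing it, in at most $3n$ steps. Hence the durations of the closed runs at $q$ with at most $3n$ steps have greatest common divisor $d_K$. By Fact~\ref{fact:arith}(ii), every multiple of $d_K$ that is at least $9n^2$ is the duration of a closed run at $q$. Such a run lifts to a closed run of $V$ at $(q,q)$.

Let $F'_{K,j}$ be the set of residues modulo $d_K$ of the durations of those runs of $V$ from an initial state to $T_j$ that visit some $(q,q)$ with $q\in K$. It is computable in polynomial time. We claim that, for $i\ge11n^3$,
\begin{equation}\label{eq:residues}
i\in P'_j\iff (i\bmod d_K)\in F'_{K,j}\text{ for some }K .
\end{equation}
A run of duration $i$ contains a closed run of positive duration. By \eqref{eq:diag}, the latter visits some $(q,q)$, and its left projection shows that $q$ lies in some $K$. Conversely, each residue in $F'_{K,j}$ is attained by a run with fewer than $2n^3$ steps: take a shortest path in the product of $V$ with a counter modulo $d_K$ and a bit recording the visit. Inserting a closed run at $(q,q)$ raises its duration to $i$. This proves \eqref{eq:residues}. The same argument in $G$ describes $P_j$ with the same moduli.

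Let $D$ be the least common multiple of the $d_K$. In both cases, if a leak exists, then one exists with $i<11n^3+D$ and $j\le n^2$. Fact~\ref{fact:arith}(i) bounds $\Lambda(n)$. The values $i<11n^3$ can be tested in polynomial time. Larger values matter only under \eqref{eq:diag}, and can then be guessed in binary and tested by their residues. This gives membership in $\coNP$. Alternatively, for each $j$ they amount to an inclusion test between two disjoint unions of cycles with at most $n$ states each. Fact~\ref{fact:arith}(iv) gives the time bound.

Finally let $\sigma_1\le1$ or $E_1\cap E_2=\emptyset$, and suppose that some leak has $i\ge11n^3$. Then \eqref{eq:diag} holds. We show that $D\le n$.

If $d_K>1$, then $K$ contains a simple cycle $C_K$ of positive duration that is not a self-loop. This cycle must contain an event of $E_1\cap E_2$. Otherwise each of its transitions visible to $A_2$ is invisible to $A_1$ and joins two distinct states. A run split just after such a transition is ambiguous, because moving the split one step back preserves the $1$-view. Going around $C_K$ would then exclude all leaks with $i\ge n$.

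So $D=1$ if $E_1\cap E_2=\emptyset$. Now let $\sigma_1=1$, and suppose $d_K,d_{K'}>1$ with $K\ne K'$. Both $C_K$ and $C_{K'}$ contain events of $E_1$. Hence both can be reached with the same $\ell_1$-image, and suitable powers of them have the same $\ell_1$-image. This gives a reachable closed run of $V$ of positive duration inside $K\times K'$, contrary to \eqref{eq:diag}. At most one $d_K$ therefore exceeds $1$, and $D\le n$.

Thus $\Lambda(n)=O(n^3)$. A logarithmic-space machine can guess $(i,j)$ and check $i\in P_j\setminus P'_j$ by one reachability test and one non-reachability test. By Fact~\ref{fact:space}, opacity is in $\NL$.
\end{proof}

\subsubsection{Step 3: the second agent subsumes the first}

This case reduces to one agent, where the two-way observer of \cite{YL} applies.

\begin{theorem}\label{thm:subsume}
Let $A_2$ subsume $A_1$. Then opacity is decidable in nondeterministic space $O(n)$, and $\Lambda(n)\le2^{O(n)}$. If $\sigma_1\le1$, then opacity is in $\NL$ and $\Lambda(n)=O(n^4)$.
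\end{theorem}

\begin{proof}
The $2$-view determines the $1$-view, so the leaks are the $2$-views of the unambiguous split runs. Replacing $\ell_2$ by $\ell_1$ therefore does not affect opacity. By removing closed subruns invisible to $A_1$, a $1$-view of length $t$ can be realized in at most $n(t+2)$ steps. So the replacement loses only a factor $O(n)$ in the length bound.

Let $\ell_2=\ell_1$. For $\sigma_1\le1$, apply Theorem~\ref{thm:unary2}. In general, $(\gamma,\zeta)$ is a leak if and only if exactly one state is both reachable under $\gamma$ and the start of a run with image $\zeta$. The set of states with the first property is updated letter by letter from the left, and the set with the second from the right. Each takes $n$ bits, and each possible value is attained by a word shorter than $2^n$.
\end{proof}

\subsubsection{Step 4: the first agent has one label}

Let $\sigma_1=1$. The \emph{weight} of a run or event sequence $s$ is $\wt(s)=|\ell_1(s)|$. Let $R_i$ be the set of states reached from $Q_0$ with weight $i$. Let $H_j$ be the set of states at which a run of weight $j$ starts. The estimate for the $1$-view $(i,j)$ is $R_i\cap H_j$.

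A run of weight at least $n$ contains a closed subrun with weight in $\llb1,n\rrb$. Hence the decreasing sequence $H_j$ is constant from $j=n$ on. Call the states of $H_n$ \emph{live}. Runs of every weight start at a live state.

The next lemma shows that, of all the weights with which a state may have been reached, $A_2$ needs to remember only two.

\begin{lemma}\label{lem:convex}
Fix $j$ and $r\in H_j$. Let $I=\{i\mid r\in R_i\}$ and $U=\{i\mid R_i\cap H_j=\{r\}\}$.
\begin{enumerate}
\item[(i)] If $a,c\in U$, $b\in I$ and $a<b<c$, then $b\in U$.
\item[(ii)] If $a\in U$, $b\in I$ and $a,b\ge n$, then $b\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two observations.
\begin{enumerate}
\item[(A)] If $a\in U$, $b\ge a$ and $r'\in R_b\cap H_j$, then a run of weight $b-a$ leads from $r$ to $r'$. Indeed, a run of weight $b$ from $Q_0$ to $r'$ is in $R_a\cap H_j=\{r\}$ after a prefix of weight $a$.
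\item[(B)] If $r$ is live, $b\in I$, $c\in U$ and $b\le c$, then there is a closed run of weight $c-b$ at $r$. Indeed, a run of weight $c-b+j$ from $r$ is in $R_c\cap H_j=\{r\}$ after a prefix of weight $c-b$.
\end{enumerate}

(i) By (A) with $r'=r$, the state $r$ lies on a closed run of positive weight, so it is live. Let $r'\in R_b\cap H_j$. Reach $r$ with weight $a$, return to $r$ with weight $c-b$ by (B), and continue to $r'$ with weight $b-a$ by (A). Then $r'\in R_c\cap H_j$, so $r'=r$.

(ii) A run of weight $a$ from $Q_0$ to $r$ contains a closed subrun of some weight $d>0$. Deleting it gives $a-d\in I$. Repeating it gives runs of arbitrarily large weight, so $R_a$ contains a live state. That state lies in $H_j$ and must be $r$. By (B), there is a closed run of weight $d$ at $r$.

Let $c\in U$. Then $c+d\in I$. If $r'\in R_{c+d}\cap H_j$, then (A) gives a run of weight $d$ from $r$ to $r'$. Since $a-d\in I$, we get $r'\in R_a\cap H_j$, so $r'=r$. Thus $c+d\in U$, and $U$ is unbounded.

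Now let $r'\in R_b\cap H_j$. Runs of weight $b$ to $r$ and to $r'$ contain closed subruns of positive weights $d_1$ and $d_2$. So $r,r'\in R_{b'}$ for every $b'=b+kd_1d_2$ with $k\in\N$. Choose $b'>a$. As $U$ is unbounded, (i) gives $b'\in U$, so $r'=r$.
\end{proof}

\begin{theorem}\label{thm:unary1}
Let $\sigma_1=1$.
\begin{enumerate}
\item[(i)] Opacity is decidable in nondeterministic space $O(n\log n)$, and $\Lambda(n)\le2^{O(n\log n)}$.
\item[(ii)] If $\kappa\le1$, then $\Lambda(n)\le2^{O(n)}$.
\item[(iii)] If $\kappa=0$, then opacity is decidable in nondeterministic space $O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Truncate weights at $n$. The \emph{forward summary} of $\alpha$ assigns to each state $q$ the least and the greatest truncated weights $i_q,i'_q$ of runs from $Q_0$ to $q$ with $\ell_2$-image $\alpha$. The \emph{backward summary} of $\beta$ assigns to $q$ the least truncated weight $j_q$ of a run from $q$ with $\ell_2$-image $\beta$. An entry is undefined if there is no such run.

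We claim that $(\alpha,\beta)$ is a leak if and only if both summaries are defined at some state, and at every such state $q$,
\begin{equation}\label{eq:summary}
R_{i_q}\cap H_{j_q}=R_{i'_q}\cap H_{j_q}=\{q\}.
\end{equation}
Here a forward entry $n$ stands for any $i\ge n$ with $q\in R_i$. The choice is immaterial by Lemma~\ref{lem:convex}(ii), and deleting closed subruns yields such an $i$ below $2n$.

The condition is necessary because the entries are attained by runs. For sufficiency, take a split run with $2$-view $(\alpha,\beta)$, split state $q$ and $1$-view $(i,j)$. Then $H_j\subset H_{j_q}$. If $i\ge n$, then $i'_q=n$, and Lemma~\ref{lem:convex}(ii) applies. Otherwise $i$ lies between the two indices in \eqref{eq:summary}, so it equals one of them or Lemma~\ref{lem:convex}(i) applies. In each case $R_i\cap H_{j_q}=\{q\}$, and the run is unambiguous.

Truncated addition is monotone. Hence the forward summary of $\alpha a$ is determined by $a$ and that of $\alpha$, and the backward summary of $a\beta$ by $a$ and that of $\beta$. A summary has $O(n\log n)$ bits. The updates and the test \eqref{eq:summary} need only reachability tests in graphs of polynomial size. Guessing the two words gives the space bound. Taking shortest words with given summaries gives the length bound.

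(ii) Call a letter of $\Sig_2$ \emph{heavy} if it is not in $\ell_2(E_2\setminus E_1)$. The weight of a run is at least the number of heavy letters in its $\ell_2$-image. So for a word with at least $n$ heavy letters, all defined entries equal $n$, and the summary is described by a subset of $Q$.

Suppose there is a non-heavy letter $x$; it is unique. Let $J$ be the Boolean matrix on $Q\times\llb0,n\rrb$ with an edge from $(q,i)$ to $(q',\min(i+w,n))$ whenever a run from $q$ to $q'$ has $\ell_2$-image $x$ and weight $w$. A summary depends on a factor $x^k$, $k\ge1$, only through $J^k$. Every strongly connected component of $J$ lies in one layer $Q\times\{i\}$, and the layers with $i<n$ all induce the same graph. So the distinct periods of the components sum to at most $2n$. By Fact~\ref{fact:arith}(i) and (iii), every factor $x^k$ can be shortened to length $2^{O(n)}$ without changing the summary.

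It follows that a word with at most $n$ heavy letters can be shortened to length $2^{O(n)}$. If $\alpha$ has more, shorten its shortest prefix containing $n$ heavy letters. After that prefix at most $2^n$ summaries can occur, so the remainder can be cut to length below $2^n$. Treat $\beta$ symmetrically.

(iii) Now all letters are heavy. If $|\alpha|<n$, store $\alpha$ itself. Otherwise guess $\alpha$ letter by letter, counting up to $n$, and store only the set of states reachable under it. Do the same for $\beta$ from the right. This takes $O(n)$ bits. Each entry needed in \eqref{eq:summary} can be recomputed from the stored data in space $O(\log^2n)$.
\end{proof}

\subsection{Lower bounds}

\subsubsection{Step 1: doubling states, and type 2}

To \emph{double} a state is to replace it by two copies. Each transition is inherited by all copies of its two ends, and copies of initial states are initial. Doubling does not change which views occur. A run split at a doubled state is ambiguous, since the other copy can be used at the split. A run split at any other state is ambiguous if and only if it was before.

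\begin{theorem}\label{thm:lower2}
For a pair of type 2, opacity is $\coNP$-hard and $\Lambda(n)\ge2^{\Omega(\sqrt{n\log n})}$.
\end{theorem}

\begin{proof}
Let moduli $c_1,\dots,c_r$ be given in unary, together with sets $F_k$ of residues modulo $c_k$. It is $\NP$-hard to decide whether some $i$ satisfies $(i\bmod c_k)\notin F_k$ for all $k$. This is the form in which \cite{SM} proves the hardness of unary non-universality.

Choose $e\in E_1\cap E_2$ and $f\in E_1$ with $\ell_1(f)\ne\ell_1(e)$. Take a path $p_1\xrightarrow{f}\cdots\xrightarrow{f}p_r$ with $p_1$ initial. Join each $p_k$ by an $e$-transition to a cycle of $c_k$ transitions, all with event $e$. Number the states of that cycle so that a run from $p_1$ of duration $i$ that ends on it ends in state $i\bmod c_k$. The $\ell_1$-image determines the run, so no split run is ambiguous. Now double all $p_k$, and the states in $F_k$ on the $k$th cycle.

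Let $\tau=(r-1)|\ell_2(f)|$. For $i\le\tau$, the pair $(i,j)$ is the $2$-view of a run split at some $p_k$, so it is not a leak. For $i>\tau$, the possible split states are the states $i\bmod c_k$ of all $r$ cycles. Then $(i,j)$ is a leak if and only if $(i\bmod c_k)\notin F_k$ for all $k$. This condition is periodic in $i$, so hardness follows.

The automaton has at most $4\sum_kc_k$ states. Let $F_k$ omit only the residue $-1$. Then leaks exist, and in each of them $i+1$ is a common multiple of the $c_k$. Apply Fact~\ref{fact:arith}(i).
\end{proof}

\subsubsection{Step 2: simulating linear space}

\begin{definition}
The pair $(\ell_1,\ell_2)$ has a \emph{simulation of size $g(N)$} if the following holds for every nondeterministic linear bounded automaton $\Tm$. From an input $w$ of length $N$, one can compute in logarithmic space an FSA $G_w$ over $E$ with $O(g(N))$ states such that
\begin{enumerate}
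\item[(i)] $G_w$ has a leak if and only if $\Tm$ accepts $w$;
\item[(ii)] every leak has length at least $t(w)$, the least number of steps of an accepting computation on $w$.
\end{enumerate}
\end{definition}

We construct simulations of sizes $N$, $N/\log N$ and $\sqrt N$ for types 3, 4 and 5. In each construction, a state is a tuple of $O(\log N)$ bits and the transitions are given by local rules, so logarithmic space suffices. The three constructions share the following ingredients.

\paragraph{Valid words.}
Fix $\Tm$, and assume that its accepting computations have at least two steps. Choose any $M\ge N+2$. Write configurations as words of length $M$ over a fixed alphabet $\Gamma$, padded with unused cells and with end markers exactly in the first and last positions. Let $C_0$ be the initial configuration. A step from $C$ to $C'$ is written as the word over $\Gamma\times\Gamma$ with top track $C$ and bottom track $C'$.

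Let $\Rg$ consist of the concatenations of such step words, of arbitrary lengths, in which the last bottom track is accepting. This is a regular language independent of $w$. Call $z=z_1\dots z_{|z|}$ \emph{valid} if
\begin{enumerate}
\item[(V1)] $z\in\Rg$;
\item[(V2)] $|z|\ge2M$;
\item[(V3)] the top track of $z_1\dots z_M$ is $C_0$;
\item[(V4)] the bottom symbol of $z_i$ equals the top symbol of $z_{i+M}$ whenever $i+M\le|z|$.
\end{enumerate}
The end markers force, inductively, each step word in a valid word to have length $M$. So the valid words are exactly the accepting computations on $w$, and each has length at least $t(w)$.

\paragraph{Removing final states.}
Given an NFA $\Nf$ over an alphabet $A$, form an FSA $\Nf^{\$}$ over $A\cup\{\$\}$ as follows (compare \cite{KRS}). Add a sink with loops on all letters, and $\$$-transitions from the final states to it. Add also an initial state with loops on all letters of $A$. The words missing from $L(\Nf^{\$})$ are exactly the words $z\$z'$ in which $z\in A^*$ is rejected by $\Nf$.

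\paragraph{Spelling.}
Let a nonempty word $b(a)$ be given for each letter $a$ of an FSA $B$. To \emph{spell} $B$ by $b$, consider each state $p$ and each letter $a$ enabled at $p$. Replace the $a$-transitions leaving $p$ by one path reading $b(a)$, whose last transition branches to all $a$-successors of $p$. The new traces are the prefixes of the words $b(v)$ with $v\in L(B)$. For a fixed alphabet and fixed $b$, the number of states grows by a constant factor.

\paragraph{Joining two automata.}
Let $G_1,G_2$ be FSAs over $E$, each with an initial state. A word $\beta\in\Sig_2^*$ is \emph{generated} if $\beta=\ell_2(s)$ for a trace $s$ of one of them. It is \emph{covered} if $s$ can be chosen so that the other automaton has a trace with the same $\ell_1$-image.

\begin{lemma}\label{lem:join}
Let $\sigma_1\ge1$ and $\sigma_2\ge2$. From $G_1,G_2$ one can construct an FSA with linearly many states that has a leak if and only if some generated word is uncovered. Each of its leaks is at least as long as some uncovered generated word.
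\end{lemma}

\begin{proof}
Take the disjoint union of $G_1$ and $G_2$. Add states $p_1,p_2$, make them the only initial states, and connect them as described below. Finally double all states other than $p_1,p_2$. Every leak is then the $2$-view of a run split at $p_1$ or $p_2$.

Suppose first that there is $d\in E_1\cap E_2$. Add $d$-transitions from $p_k$ to the initial states of $G_k$. A run split at $p_k$ has $s_1=\ep$, and its estimate lies in $\{p_1,p_2\}$. It is ambiguous if $s_2=\ep$. If $s_2=ds$, it is ambiguous if and only if $\ell_1(s)\in\ell_1(L(G_{3-k}))$. No other split run has $\ell_2(s_1)=\ep$. So the leaks are the pairs $(\ep,\ell_2(d)\beta)$ with $\beta$ generated and uncovered.

Suppose now that $E_1\cap E_2=\emptyset$. Choose $u\in E_1$, and $c_x,c_y\in E_2$ with distinct labels $x,y$. Give $p_k$ a $c_y$-loop and a path reading $uc_x$ to the initial states of $G_k$. Again the estimate of a run split at $p_k$ lies in $\{p_1,p_2\}$. The run is unambiguous exactly when $s_2=c_y^juc_xs$ with $\ell_1(s)\notin\ell_1(L(G_{3-k}))$. So every leak has the form $(y^i,y^jx\beta)$ with $\beta$ generated and uncovered. Conversely, let $\beta$ be such a word. A run with $2$-view $(\ep,yx\beta)$ exists. Any such run starts with the loop, so it is split at $p_1$ or $p_2$ and is unambiguous. Hence this pair is a leak.
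\end{proof}

\subsubsection{Step 3: type 3}

\begin{theorem}\label{thm:lower3}
Every pair of type 3 has a simulation of size $N$.
\end{theorem}

\begin{proof}
Let $M=N+2$. An NFA $\Nf$ with $O(M)$ states accepts the invalid words, by guessing which of (V1)--(V4) fails and where. Duplicate letters of $\Nf^{\$}$ until their number is a power of two, and spell them bijectively by the binary words of a fixed length. Replace the initial states by one fresh state $p$ that inherits their outgoing transitions. We obtain an FSA $B$ over $\{0,1\}$ with $O(N)$ states, in which $p$ has no incoming transition. Some word is missing from $L(B)$ if and only if $\Tm$ accepts $w$, and every missing word has length at least $t(w)$.

\emph{Type 3a.} Choose two events of $E_1$ with distinct $\ell_1$-labels. By subsumption, their $\ell_2$-labels are also distinct and nonempty. Identify these events with $0$ and $1$. Let $G_1$ be one state with both loops, and let $G_2=B$. The uncovered generated words are the images of the words missing from $L(B)$. Apply Lemma~\ref{lem:join}.

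\emph{Types 3b and 3c.} Since $\kappa<\sigma_2$, we have $E_1\cap E_2\ne\emptyset$. We first find $d\in E_1\cap E_2$ and event sequences $\lambda,\mu$ with
\[
\ell_2(\lambda)=\ell_2(\mu)=\ell_2(d)=:x,\qquad\wt(\lambda)=\omega\in\{0,1\},\qquad\wt(\mu)=\omega+1.
\]
If there is $u\in E_1\setminus E_2$, take any $d\in E_1\cap E_2$, $\lambda=d$ and $\mu=ud$. Otherwise, as subsumption fails, two events of $E_2$ have the same $\ell_2$-label and weights $0$ and $1$. Take them as $\lambda$ and $\mu=d$.

Choose $c\in E_2$ with $\ell_2(c)\ne x$, and spell $B$ by $b(0)=ddd$ and $b(1)=dcd$. Add three new paths ending in $p$, which read
\[
\pi_*=\mu^3d,\qquad\pi_a=\lambda^{4-r_a}\mu^{r_a}b(a)\quad(a=0,1),
\]
where $r_a=4-\omega-\wt(b(a))\in\llb0,2\rrb$. Their first states are the only initial states. Double every state except $p$.

All three paths have weight $3\omega+4$, and every transition entering or leaving $p$ has event $d$. Hence $p$ is the only state reached with weight $3\omega+4$. A split run is therefore unambiguous if and only if its split state is $p$.

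Let $(\alpha,\beta)$ be a leak. It is the $2$-view of a run split at $p$. So $\beta$ is a prefix of $\ell_2(b(v))$ for a nonempty binary word $v$ with $|v|\le|\beta|+1$, and there are two cases.
\begin{itemize}
\item If $\alpha=x^4$, write $v=av'$. Then $v'\notin L(B)$. Otherwise a prefix of $\pi_ab(v')$, split inside $\pi_a$, would be an ambiguous run with this $2$-view.
\item If $\alpha=x^4\ell_2(b(a))$, then $av\notin L(B)$. Otherwise a prefix of $\pi_*b(av)$, split after $\pi_*b(a)$, would be such a run.
\end{itemize}
Either way, $L(B)$ misses a word of length at most $|\beta|+2\le|\alpha\beta|$.

Conversely, let $av$ be a shortest missing word, so that $v\in L(B)$. The run $\pi_ab(v)$ split at $p$ has $2$-view $(x^4\ell_2(b(a)),\ell_2(b(v)))$. A run with this $2$-view cannot begin on $\pi_*$, since $av\notin L(B)$. It cannot begin on $\pi_{1-a}$, which has the wrong image. So it begins on $\pi_a$, and as $d\in E_2$ it is split at $p$. This $2$-view is a leak.
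\end{proof}

\subsubsection{Step 4: type 4}

Here the weight of a run carries $\Theta(\log N)$ tape cells. Two numbers are compared by two runs of complementary cost, a familiar device for min-plus automata (see \cite{ABK}).

\begin{theorem}\label{thm:lower4}
Every pair of type 4 has a simulation of size $N/\log N$.
\end{theorem}

\begin{proof}
Let $k=\max(1,\lfloor\frac14\log_{|\Gamma|}N\rfloor)$, $h=|\Gamma|^k$, $m=\lceil(N+2)/k\rceil$ and $M=mk$. Then $h^3=O(m)$ and $m=O(N/\log N)$. Identify $\Gamma^k$ with $\llb0,h-1\rrb$, so that $C_0$ becomes a sequence $c_1,\dots,c_m$. Encode a block of $k$ letters with top track $a$ and bottom track $b$ by the \emph{record}
\[
\mathtt1^a\,\mathtt2^{h-1-a}\,\mathtt3^b\,\mathtt4^{h-1-b}\,\#.
\]
A valid word has length divisible by $k$, so it is encoded by a sequence of records. We write $a_i,b_i$ for the values in the $i$th record.

We build an NFA $\Nf$ with $O(m)$ states whose transitions cost $0$ or $1$. To \emph{pay} for a letter is to read it at cost $1$; all other letters are read at cost $0$. The automaton is the union of four parts.
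\begin{enumerate}
\item The first accepts the words that do not encode a word of $\Rg$. It remembers a state of a deterministic automaton for $\Rg$ and a prefix of a record, so it has $O(h^3)$ states.
\item The second accepts the words with fewer than $2m$ letters $\#$.
\item The third counts records and selects a record $i\le m$. It pays for the letters $\mathtt1$ of this record and for the first $h-1-c_i$ letters after the record. Alternatively, it pays for the letters $\mathtt2$ and for the first $c_i$ letters after the record. It then accepts any continuation. The payments after the record use one shared path of $h$ states. The cost is $h-1\pm(a_i-c_i)$.
\item The fourth selects any record $i$ and pays for its letters $\mathtt3$. It skips $m-1$ records and pays for the letters $\mathtt2$ of the next one. Alternatively, it pays for $\mathtt4$ and $\mathtt1$ in these two records. After completing the second record it accepts any continuation. The cost is $h-1\pm(b_i-a_{i+m})$.
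\end{enumerate}
On the encoding of a valid word, every accepting run costs exactly $h-1$. Every other word has an accepting run of cost at most $h-2$. Indeed, if parts 1 and 2 reject it, then it encodes a word that satisfies (V1) and (V2) but violates (V3) or (V4). One of the two signs in part 3 or part 4 then gives such a run. Part 3 has enough letters to finish, because record $i+1$ exists.

We now realize costs as weights. We need $c_x,c_y\in E_2\setminus E_1$ with distinct labels $x,y$, and an event sequence $\mu$ with $\ell_2(\mu)=x$ and $\wt(\mu)=1$. If there is $u\in E_1\setminus E_2$, choose $c_x,c_y$ using $\kappa\ge2$, and put $\mu=uc_x$. Otherwise, as subsumption fails, two events of $E_2$ have the same label $x$ and weights $0$ and $1$. Take them as $c_x$ and $\mu$, and choose $c_y$ using $\kappa\ge2$.

Form $\Nf^{\$}$, with cost $0$ on the new transitions. Add a further initial state with loops of cost $1$ on all six letters. Assign distinct words $\theta_a\in\{c_x,c_y\}^3$ to the six letters $a$. Spell a letter $a$ of cost $0$ by $c_x\theta_a$, and one of cost $1$ by $\mu\theta_a$. Call the result $G_1$. Both spellings have the same $\ell_2$-image, which we call the code of $a$, and weight equals cost. Let $G_2$ be a path of $h-2$ events of $E_1$.

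The automaton $G_1$ has traces of every weight, so every word generated by $G_2$ is covered. A word $\beta$ generated by $G_1$ is a prefix of the code of some word $v$ with $|v|\le|\beta|$. Unless $v=z\$z'$ with $z$ the encoding of a valid word, $v$ has a run of cost at most $h-2$, and $\beta$ is covered. So an uncovered generated word exists only if $\Tm$ accepts $w$, and its length is at least $t(w)$.

Conversely, let $z$ encode a valid word. The code of $z\$$ is generated by $G_1$, but only by traces of weight at least $h-1$. It is too long to be generated by $G_2$. Hence it is uncovered. Apply Lemma~\ref{lem:join}.
\end{proof}

\subsubsection{Step 5: type 5}

Here two runs that $A_1$ cannot distinguish each hold one digit of a tape address.

\begin{theorem}\label{thm:lower5}
Every pair of type 5 has a simulation of size $\sqrt N$.
\end{theorem}

\begin{proof}
Let $m=\lceil\sqrt{N+2}\,\rceil$ and $M=m^2$. Consider automata with a finite control and two registers, which range over $\llb0,m-1\rrb$ and are initially $0$. An \emph{instruction} specifies a source control state, an input letter, a target control state, and a binary relation for each register. Executing it replaces the value of each register by any related value, and is impossible if either register has none.

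We describe such an automaton that accepts the invalid words. Its numbers of control states and instructions are independent of $w$; only the relations depend on $w$.

The registers $(i,j)$ represent the counter value $i+mj$. An increment is one of two instructions: increase $i<m-1$ and keep $j$, or reset $i=m-1$ to $0$ and increase $j<m-1$. Resetting the counter and testing it for $0$ or $M-1$ also act on each register separately. A failure of (V1) is detected by the control. Failures of (V2) and (V4) are detected with the counter, while the control keeps one extra bit or one symbol.

To detect a failure of (V3), count the letters read, and stop at some value $i+mj$. If the next letter has top symbol $\gamma$, keep $j$ and replace $i$ by any $j'$ such that
\[
C_0[i+mj'+1]\ne\gamma .
\]
Then decrease both registers on each further letter, and accept if they reach $0$ together. This succeeds exactly when $j'=j$ was a possible choice, that is, when $\gamma\ne C_0[i+mj+1]$. It needs at most $m$ further letters, which are available whenever (V2) holds.

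The construction $\Nf\mapsto\Nf^{\$}$ can be carried out in the control. Do so, and for $k=1,2$ let $B_k$ be the FSA that reads instructions and keeps the control state and register $k$. It has $O(m)$ states. An instruction determines both of its control states, and the registers are updated independently. So a sequence of instructions is executable if and only if it lies in $L(B_1)\cap L(B_2)$.

Add to $B_1$ a new initial state with one loop for each input letter, using new instruction symbols that do not occur in $B_2$. The intersection is unchanged. Write $\varphi(v)$ for the sequence of input letters of an instruction sequence $v$. Then $\varphi(L(B_1))$ contains all words, whereas $\varphi(L(B_1)\cap L(B_2))$ misses exactly the words $z\$z'$ with $z$ valid.

It remains to show the instructions to $A_1$, and only their letters to $A_2$. Since subsumption fails, there are $e,e'\in E\cup\{\ep\}$ with $\ell_2(e)=\ell_2(e')$ and $\ep\ne\ell_1(e)\ne\ell_1(e')$. If $\ell_1(e')\ne\ep$, put $u_0=e$ and $u_1=e'$. Otherwise choose $f\in E_1$ with $\ell_1(f)\ne\ell_1(e)$, and put $u_0=ef$ and $u_1=e'f$. In both cases $\ell_2(u_0)=\ell_2(u_1)$, while $\ell_1(u_0)$ and $\ell_1(u_1)$ begin with different letters. Choose also $c_0,c_1\in E_2$ with distinct labels.

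Give the instructions distinct binary names of a common length, and likewise the input letters. If the instruction $\iota$ has name $i_1\dots i_r$ and its letter has name $j_1\dots j_s$, let
\[
b(\iota)=u_{i_1}\dots u_{i_r}\,c_{j_1}\dots c_{j_s}.
\]
The words $\ell_1(b(\iota))$ form a prefix code. The words $\ell_2(b(\iota))$ have a common length, and two of them agree exactly when the letters agree. Each $b(\iota)$ ends with an event of $E_2$. Let $G_k$ be $B_k$ spelled by $b$.

A generated word $\beta$ is a prefix of $\ell_2(b(v))$ for some $v$ with $|v|\le|\beta|$. If $\varphi(v)=\varphi(v')$ for some $v'\in L(B_1)\cap L(B_2)$, then a prefix of the common trace $b(v')$ covers $\beta$. So an uncovered generated word exists only if $\Tm$ accepts $w$, and its length is at least $t(w)$.

Conversely, let $z$ be valid. Choose $v_0\in L(B_1)$ with $\varphi(v_0)=z\$$, and put $\beta=\ell_2(b(v_0))$. Suppose that a trace of $G_k$ covers $\beta$. This trace begins with $b(v)$ for some $v\in L(B_k)$ with $\varphi(v)=z\$$. Then $\ell_1(b(v))$ is a prefix of $\ell_1(b(v'))$ for some $v'\in L(B_{3-k})$. By the prefix code property, $v$ is a prefix of $v'$. So $v\in L(B_1)\cap L(B_2)$, a contradiction. Thus $\beta$ is generated and uncovered. Apply Lemma~\ref{lem:join}.
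\end{proof}

\subsection{The classification}

In the next theorem, space $\Theta(f)$ means that opacity is decidable in nondeterministic space $O(f(n))$, and that neither it nor its negation is accepted in nondeterministic space $o(f(n))$.

\begin{theorem}\label{thm:main}
Fix $E,\ell_1,\ell_2$. According to the type in Definition~\ref{def:types}, order-$2$ bygone-state opacity of nondeterministic FSAs with $n$ states behaves as follows.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
type & complexity & shortest leak $\Lambda(n)$ & nondeterministic space\\
\midrule
1 & in $\NL$ & $O(n^4)$ & $O(\log n)$\\
2 & $\coNP$-complete & $2^{\Theta(\sqrt{n\log n})}$ & not determined here\\
3a, 3b & $\PSPACE$-complete & $2^{\Theta(n)}$ & $\Theta(n)$\\
3c & $\PSPACE$-complete & $2^{\Theta(n)}$ & $O(n\log n)$, not $o(n)$\\
4 & $\PSPACE$-complete & $2^{\Theta(n\log n)}$ & $\Theta(n\log n)$\\
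5 & $\PSPACE$-complete & $2^{\Theta(n^2)}$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{center}
Type 2 is decidable in time $2^{O((n\log n)^{1/3})}$. For types 3, 4 and 5, let $f(n)$ be $n$, $n\log n$ and $n^2$, respectively. Apart from type 3c, they are decidable in time $2^{O(f(n))}$. For any pair of type 3, 4 or 5, an algorithm with running time $2^{o(f(n))}$ would imply that every language in $\NSPACE(N)$ is decidable in time $2^{o(N)}$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:general}, \ref{thm:unary2}, \ref{thm:subsume} and~\ref{thm:unary1}. Nondeterministic space $O(f)$ gives deterministic time $2^{O(f)}$ and, by Savitch's theorem, membership in $\PSPACE$. The lower bounds for type 2 are Theorem~\ref{thm:lower2}.

For types 3, 4 and 5, Theorems~\ref{thm:lower3}, \ref{thm:lower4} and~\ref{thm:lower5} give simulations whose number $n$ of states satisfies $f(n)=O(N)$. Applying them to a $\PSPACE$-complete language in $\NSPACE(N)$ gives hardness. Applying them to the language of Fact~\ref{fact:space} excludes space $o(f(n))$. Applying them to an arbitrary language in $\NSPACE(N)$ gives the last assertion.

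Finally, let $\Tm$ run a binary counter, so that it accepts $0^N$ only after at least $2^N$ steps. For every large $n$ there is $N=\Omega(f(n))$ such that $G_{0^N}$ has at most $n$ states. This automaton has a leak, and none shorter than $2^N$. Hence $\Lambda(n)\ge2^{\Omega(f(n))}$.
\end{proof}

\begin{remark}\label{rem:gap}
We have not determined the space complexity of type 3c. Ruling out space $O(n)$ there would prove $\NL\ne\NP$. To see this, return to the proof of Theorem~\ref{thm:unary1}. Guess which of $\alpha,\beta$ contain at least $n$ heavy letters, and obtain their summaries, which are subsets of $Q$, in space $O(n)$. A word with fewer heavy letters has, after shortening, a description of polynomial size with binary exponents. Its summary is computable in polynomial time by repeated squaring of $J$. The remaining question is therefore in $\NP$, and would need only logarithmic additional space if $\NL=\NP$.
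\end{remark}

\begin{example}
Every type occurs with at most three events. Writing an event $e$ as $(\ell_1(e),\ell_2(e))$, we have the following instances.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
type & events & type & events\\
\midrule
1 & $(0,\ep),(1,\ep),(\ep,x)$ & 3c & $(\ep,x),(0,y),(0,\ep)$\\
2 & $(0,x),(1,x)$ & 4 & $(\ep,x),(\ep,y),(0,\ep)$\\
3a & $(0,x),(1,y)$ & 5 & $(0,x),(1,x),(0,y)$\\
3b & $(0,x),(0,y),(0,\ep)$ & &\\
\bottomrule
\end{tabular}
\end{center}
The agents in the worked example of \cite{Zhang26} have two labels each, and one event is visible only to $A_1$. They form a pair of type 5. For these agents, the space bound of Theorem~\ref{thm:general} is optimal up to a constant factor.
\end{example}

\section{Conclusion}

Order-$2$ bygone-state opacity can be verified in single-exponential time and polynomial space, without computing the order-$2$ estimates. For fixed agents, the cost depends on how many labels each agent has, on whether $A_2$ can reconstruct what $A_1$ sees, and on how their observable events overlap. These data yield five types. Among the $\PSPACE$-complete pairs, only type 3c has an undetermined order of nondeterministic space. The lower bounds use nondeterministic automata, and the corresponding classification for deterministic ones is left open. So is its extension to chains of three or more agents.

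\end{document}
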